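# Predicting Group Comparisons from Several Rankings of Individuals

Claude

*Autonomous unpublished manuscript*

## Abstract

Models for group comparisons usually give each individual one ability and add abilities within a team. This paper removes both assumptions. Each of $k$ individuals has $d\ge2$ unobserved skills, drawn from a population with density bounded above and below. We assume only that a team is never hurt when a member's skills improve. For random teams of size $r$, we show that the number of comparisons needed to estimate winning probabilities with mean squared error $\varepsilon\ge r^{-1/5}$ is

$$\widetilde\Theta\Big(\frac k\varepsilon\Big)+\exp\widetilde\Theta\Big(\frac{(\log r)^{d-1}}{\varepsilon^{2-2/d}}\Big),$$

where the tildes hide only powers of $\log(\varepsilon^{-1}\log r)$. The cost of team size is thus quasi-polynomial, whereas general bounds for monotone functions are exponential in $\sqrt r$. The second term is necessary even when skills are observed and teams are chosen adaptively. We also determine, up to a constant factor, the order of interaction among players that is needed to represent winning probabilities: it is $(\log r)^d/\varepsilon^2$.

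**Keywords:** group comparison, partial ranking, monotone regression, permutation invariance, sample complexity

## 1. Introduction

We consider the problem of predicting a comparison between two teams from the results of other teams drawn from the same individuals. Sports and online games are typical sources of such data. Players there have several skills, such as attack and defense, and each skill ranks them differently. How skills combine is seldom known. A team may depend on its best attacker, on its weakest defender, or on the balance between the two. Since the number of possible teams is exponential in their size, some structure is needed for prediction. The question is how much.

Huang et al. (2008) proposed the model

$$P(I^+\text{ beats }I^-)=\frac{e^{T(I^+)}}{e^{T(I^+)}+e^{T(I^-)}},\tag{1}$$

with the additive team ability

$$T(I)=\sum_{s\in I}v_s.\tag{2}$$

Huang et al. (2006) add abilities on another scale, and Li et al. (2018) include terms for pairs of players. In their Section 4.2, Huang et al. (2008) point out that, without (2), it is unclear what the ranks of individuals imply about groups. Their rank-based error measure therefore uses only comparisons in which every member of one team outranks every member of the other. Among large random teams, almost no comparison is of this kind.

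For paired comparisons, a ranking alone is known to suffice. Under strong stochastic transitivity, winning probabilities can be estimated at nearly the parametric rate (Shah et al., 2017; see also Chatterjee, 2015). Pananjady and Samworth (2022) extend this theory to multiway comparisons, with one ranking for each position and one observation for every tuple. Cohen et al. (2021) assume that teams respect one ranking of the players, and search for an unbeatable team.

With several skills, the winning probability is a monotone function of $2rd$ variables. For monotone Boolean functions of $n$ independent, observed variables, the sample complexity is $\exp\widetilde\Theta(\min\{\sqrt n/\varepsilon,n\})$ (Bshouty and Tamon, 1996; Blais et al., 2015; Black, 2024). To our knowledge this is the best earlier result that covers large teams with several skills, and it is exponential in $\sqrt r$. It does not use the fact that a team is an unordered set.

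We show that this symmetry replaces $\sqrt r$ by a power of $\log r$, and we find the power. Section 2 gives the model and two estimators. One runs in quasi-polynomial time, and the other uses a nearly minimal number of comparisons. Section 3 gives matching lower bounds, which hold even if (1) is kept and only (2) is dropped. Section 4 discusses consequences, and Section 5 concludes.

## 2. Comparisons with Several Skills

Fix $d\ge2$ and $\kappa\ge1$. Let $Q=[0,1]^d$ carry the coordinatewise order and Lebesgue measure $\lambda$. Individuals have unobserved skill vectors $z_1,\dots,z_k\in Q$, drawn independently from an unknown distribution $\mu$ with

$$1/\kappa\le d\mu/d\lambda\le\kappa.\tag{3}$$

Skills may therefore be correlated. Some such condition is needed, since with perfectly opposed skills no two individuals would be comparable.

Let $\mathcal F$ be the class of Borel functions $F:Q^r\times Q^r\to[0,1]$ that are

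- invariant under permutations within each team, and
- nondecreasing in the skills of the first team and nonincreasing in those of the second.

For disjoint teams of size $r\le k/2$, our model is

$$P(I^+\text{ beats }I^-)=f(I^+,I^-)\equiv F\big((z_s)_{s\in I^+},(z_s)_{s\in I^-}\big),\qquad F\in\mathcal F.\tag{4}$$

We assume no continuity, no link function, and no transitivity among teams.

We observe $m$ comparisons between independent, uniformly chosen pairs of disjoint teams. Outcomes are independent given the teams and skills. The risk of an estimate $\hat f$ is

$$E\big(\hat f(I^+,I^-)-f(I^+,I^-)\big)^2,$$

where the expectation is over the skills, the data, and a new random pair of teams. Let $m^*(k,r,\varepsilon)$ be the least $m$ for which some estimator has risk at most $\varepsilon$ for all $F$ and $\mu$.

Throughout, $c$, $C$, $r_0$ and $\varepsilon_0$ are positive constants depending only on $d$ and $\kappa$, and we assume $r\ge r_0$ and $0<\varepsilon\le\varepsilon_0$. We write

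$$L\equiv\log r,\qquad H\equiv L^d,\qquad \Lambda\equiv\log\frac L\varepsilon,\qquad \Phi\equiv\Big(\frac H{\varepsilon^2}\Big)^{1-1/d}=\frac{L^{d-1}}{\varepsilon^{2-2/d}}.$$

The norm $\|\cdot\|$ is that of $L^2(\mu^{2r})$.

### 2.1 Least Squares with Interactions (Int.LS)

One way to relax additivity is to allow terms that involve several players. Let $F=\sum_jF_j$ be the Hoeffding (1948) decomposition, in which $F_j$ collects the orthogonal components involving exactly $j$ players. The smallest squared error of a sum of terms with at most $q$ players each is

$$e_q(F)\equiv\sum_{j>q}\|F_j\|^2.$$

**Theorem 1** *(a) For all $F\in\mathcal F$ and $q\ge1$, we have $e_q(F)\le C\sqrt{H/q}$.*

*(b) If $\mu=\lambda$ and $H\le q\le r^{1/3}$, then some $F\in\mathcal F$ has $e_q(F)\ge c\sqrt{H/q}$.*

The proofs are in Appendices A and D. Part (a) is a noise stability bound of the type that Peres (2004) proved for weighted majorities. Its proof adapts the semigroup argument for Gaussian surface area (Ledoux, 1994; Klivans et al., 2008). Symmetry within a team supplies the smoothing that Gaussian noise supplies there.

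Take $q=\lceil CH/\varepsilon^2\rceil$. Given the skills, $\sum_{j\le q}F_j$ is a polynomial of degree at most $q$ in the $2k$ indicators of team membership. We fit such a polynomial by least squares and truncate it to $[0,1]$.

For a linear space of dimension $D$, truncated least squares has risk at most eight times the squared approximation error plus $CD(1+\log m)/m$ (Györfi et al., 2002, Theorem 11.3). Applying this result given the skills and then averaging, we obtain risk $\varepsilon$ with time and sample size

$$k^{O((\log r)^d/\varepsilon^2)}.$$

We call this approach Int.LS. It never estimates the skills.

### 2.2 Least Squares with Skill Boxes (Box.LS)

Far fewer comparisons suffice if we group individuals with similar skills. Given a partition of $Q$ into boxes, the *box counts* of a team are the numbers of its members in each box.

**Theorem 2** *There are a partition $\mathcal P$ of $Q$ into at most $(L/\varepsilon)^C$ boxes and a finite set $\mathcal G$ of $[0,1]$-valued functions of the two teams' box counts such that*

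$$\log|\mathcal G|\le\exp(C\Phi\Lambda^{5/2})$$

*and, for every $\mu$ satisfying (3) and every $F\in\mathcal F$,*

$$\min_{g\in\mathcal G}\|F-g\|^2\le\varepsilon.$$

The proof is in Appendix B. The exponent $\Phi$ is smaller than the interaction order $H/\varepsilon^2$, so counting polynomials is not enough. We instead generate box counts from independent uniform variables, by the dyadic quantile construction of Komlós et al. (1975). We bound the influence of coarse splits in $L^1$ and that of fine splits in $L^2$. The two bounds meet at a scale that gives $\Phi$. We then truncate an orthogonal expansion, as in Linial et al. (1993).

The estimator minimizes the empirical squared error over all $g\in\mathcal G$ and all assignments of the $k$ individuals to boxes. A similar search over assignments is used in graphon estimation (Gao et al., 2015). We call this approach Box.LS.

**Theorem 3** *Box.LS has risk at most $2\varepsilon+C(k\Lambda+\log|\mathcal G|)/m$. Consequently,*

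$$m^*(k,r,\varepsilon)\le Ck\Lambda/\varepsilon+\exp(C\Phi\Lambda^{5/2}).$$

*If skills are observed, the term containing $k$ can be omitted.*

**Proof** Least squares over $M$ functions with values in $[0,1]$ has risk at most twice the best squared error plus $C(1+\log M)/m$ (Györfi et al., 2002, Theorem 7.1). Apply this given the skills, with $M=|\mathcal P|^k|\mathcal G|$. Compare with the true assignment and the function $g$ from Theorem 2. Averaged over the skills, its squared error is $\|F-g\|^2\le\varepsilon$.

Replacing $\varepsilon$ by $\varepsilon/3$ gives the bound on $m^*$. With observed skills, only the true assignment is needed. ∎

## 3. Limits of All Approaches

Both terms of Theorem 3 are necessary, up to the factors of $\Lambda$.

**Theorem 4** *Let $\mu=\lambda$ and $k\ge2r$.*

*(a) If $\varepsilon\ge r^{-1/5}$, every procedure with worst-case risk at most $\varepsilon$ needs at least $\exp(c\Phi)$ comparisons. This holds even if it observes all skills, chooses teams adaptively, and knows that $F$ has the form (1) for a symmetric nondecreasing function $T$ of the members' skills.*

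*(b) $m^*(k,r,\varepsilon)\ge ck/\varepsilon$.*

The proofs are in Appendices C and E. The construction for part (a) has two layers.

The inner layer considers about $L^d$ regions near the best corner of $Q$. Along the boundary of each region it places about $\Phi$ mutually incomparable cells. A team receives a score for its number of members in the region, plus a small random function of its cell counts. This function is a moving maximum of extreme value variables (cf. de Haan, 1984).

The outer layer amplifies these small uncertainties. It is a continuous version of Talagrand's (1996) random monotone function. Amplification by a noise-sensitive monotone function was also used by Blais et al. (2015).

## 4. The Cost of Dropping Additivity

For $r^{-1/5}\le\varepsilon\le\varepsilon_0$ and every $k\ge2r$, Theorems 3 and 4 give

$$c\Big(\frac k\varepsilon+e^{c\Phi}\Big)\le m^*(k,r,\varepsilon)\le C\,\frac{k\Lambda}\varepsilon+e^{C\Phi\Lambda^{5/2}}.\tag{5}$$

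The number of individuals and the size of teams thus contribute separate terms. The first is already necessary under (1) and (2), since the proof of Theorem 4(b) uses an additive model.

Fix $\varepsilon$ and $\delta>0$. If $\log r\le(\log k)^{1/(d-1)-\delta}$, then (5) gives $m^*=O(k\log\log r)$, so dropping additivity costs almost nothing. If $d\ge3$ and $\log r\ge(\log k)^{1/(d-1)+\delta}$, no polynomial in $k$ suffices. For $d=2$, the second term lies between $r^{c/\varepsilon}$ and $r^{C\Lambda^{5/2}/\varepsilon}$.

The results also give the metric entropy of $\mathcal F$. Let $\mathcal N$ be its covering number at radius $\sqrt\varepsilon$ in $L^2(\lambda^{2r})$. With observed skills, least squares over a cover reaches risk $3\varepsilon$ from $C(1+\log\mathcal N)/\varepsilon$ comparisons. Theorems 2 and 4(a) therefore imply

$$c\Phi\le\log\log\mathcal N\le C\Phi\Lambda^{5/2},\qquad r^{-1/5}\le\varepsilon\le\varepsilon_0/3.$$

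## 5. Conclusions

When comparisons respect a fixed number of unknown rankings satisfying (3), they can be predicted without a model of how teammates combine. We determined the required order of interaction up to a constant factor, and both terms of the sample complexity up to the factors of $\Lambda$ in (5).

Two limitations remain. Box.LS uses exhaustive search, and we do not know whether its sample size can be reached efficiently. Our upper bounds also require randomly formed teams, so they do not cover schedules in which players stay in fixed clubs.

## Appendix A. Proof of Theorem 1(a)

We call a function on $Q$ monotone if it is nondecreasing, and a set an upper set if its indicator is monotone. Let $Y,Y'$ be independent and uniform on a box, and let $Y^{(a)}$ be $Y$ with coordinate $a$ replaced by $Y'_a$. Changing one coordinate at a time gives, for monotone $g$,

$$E|g(Y)-g(Y')|\le\sum_{a=1}^dE|g(Y)-g(Y^{(a)})|=2\sum_{a=1}^dE\big[g(Y)\operatorname{sign}(Y_a-Y'_a)\big].\tag{6}$$

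On $Q$, the right side is $4\operatorname{Cov}_\lambda(g,\sum_ax_a)$.

**Lemma 5** *There is a function $v$ on $Q$ with $\int v\,d\lambda=0$ and $\int v^2d\lambda\le CH$ such that every Borel upper set $U$ satisfies*

$$\int_Uv\,d\lambda\ge\min\{\sqrt u,\ u\sqrt r\},\qquad u\equiv\min\{\lambda(U),1-\lambda(U)\}.$$

**Proof** Define

$$v_+(x)=\min\Big\{\sqrt r,\ \prod_a(1-x_a)^{-1/2}\Big\},\qquad v(x)=v_+(x)-v_+(\mathbf 1-x)+2^{d+2}\sum_a\big(x_a-\tfrac12\big).$$

Then $v(\mathbf 1-x)=-v(x)$, so $v$ has mean zero and we may assume $\lambda(U)=u\le1/2$. The variable $-\sum_a\log(1-x_a)$ has a gamma distribution of shape $d$. Hence $\int v_+^2d\lambda\le CL^d$.

If $x\in U$, the box above $x$ lies in $U$, so $\prod_a(1-x_a)\le u$. Since $\int v_+d\lambda\le2^d$,

$$\operatorname{Cov}_\lambda(1_U,v_+)\ge\min\{\sqrt u,u\sqrt r\}-2^du.$$

The function $-v_+(\mathbf 1-x)$ is monotone, so its covariance with $1_U$ is nonnegative by the inequality of Harris (1960). Finally, (6) gives $\operatorname{Cov}_\lambda(1_U,\sum_ax_a)\ge u/4$. Adding the three contributions proves the lemma. ∎

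Let $X_1,\dots,X_{2r}$ be independent with law $\mu$. Let $P_t$ be the operator that averages over resampling each $X_i$ independently with probability $1-e^{-t}$. It maps $\mathcal F$ into itself, and $P_tF=\sum_je^{-jt}F_j$. Writing $\operatorname{Cov}_i$ for covariance over $X_i$ with the other variables fixed, we have

$$\sum_jje^{-jt}\|F_j\|^2=\sum_{i=1}^{2r}E\operatorname{Cov}_i(F,P_tF).\tag{7}$$

Let $0<t\le1$ and $i\le r$, and fix all variables except $X_i$. Let $g$ and $h$ be $F$ and $P_tF$ as functions of $X_i$. We claim that

$$\operatorname{Var}_\mu h\le\frac1{rt}.\tag{8}$$

For a symmetric $[0,1]$-valued function of $n+1$ independent, identically distributed variables, the centered conditional means given single variables are orthogonal and have equal variances. Each variance is therefore at most $1/(4(n+1))$.

Apply this fact to $X_i$ and its $n$ resampled teammates, conditional on the set of resampled players. The case in which $X_i$ itself is resampled contributes only a constant. Since $n\sim\mathrm{Bin}(r-1,1-e^{-t})$,

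$$E\frac1{n+1}\le\frac1{r(1-e^{-t})}\le\frac2{rt}.$$

Convexity of the variance now gives (8).

By (3), (8), the bound $0\le h\le1$, and Lemma 5, every upper set $U$ satisfies

$$|\operatorname{Cov}_\mu(1_U,h)|\le\min\Big\{\sqrt{\frac{\kappa u}{rt}},\ \kappa u\Big\}\le\frac\kappa{\sqrt{rt}}\int_Uv\,d\lambda.$$

Integrating over the level sets of $g$ gives

$$\operatorname{Cov}_\mu(g,h)\le\frac\kappa{\sqrt{rt}}\int gv\,d\lambda.$$

Put $\tilde v=v/(d\mu/d\lambda)$. Under $\mu$ it has mean zero and second moment at most $CH$. Thus the first team contributes to (7) at most

$$\frac\kappa{\sqrt{rt}}\,E\Big[F\sum_{i\le r}\tilde v(X_i)\Big]\le C\sqrt{H/t}.$$

The second team is treated by considering $1-F$. We obtain the first inequality below, and the second follows by integration in $t$:

$$\sum_jje^{-jt}\|F_j\|^2\le C\sqrt{H/t},\qquad\sum_j(1-e^{-jt})\|F_j\|^2\le C\sqrt{tH}.\tag{9}$$

Taking $t=1/q$ proves Theorem 1(a).

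## Appendix B. Proof of Theorem 2

It suffices to obtain squared error $C\varepsilon$ and then rescale $\varepsilon$. We keep $\mu$ fixed until the last step.

Let $G=P_tF$ with $t=\varepsilon^2/H$. Then $G\in\mathcal F$, and (9) gives

$$\|F-G\|^2\le C\varepsilon,\qquad\sum_iE\operatorname{Var}_iG\le CH/\varepsilon.\tag{10}$$

### B.1 A Tree of Boxes

Let $J=\lceil\log_2r\rceil$. The points $2^{-j}$ and $1-2^{-j}$, for $1\le j\le J$, cut $[0,1]$ into a family $\mathcal I_0$ of $2J$ intervals. Cutting each into $2^\ell$ equal parts gives $\mathcal I_\ell$. Let $\mathcal P_\ell$ be the corresponding product partition of $Q$.

We form a binary tree in which each node is a box that is halved along one coordinate. Starting from $Q$, we reach $\mathcal P_0$ by repeatedly halving the end intervals, one coordinate after another. The boxes split at this stage are the *top nodes*.

Each box of $\mathcal P_\ell$ is then halved along the $d$ coordinates in turn, which gives $\mathcal P_{\ell+1}$. The boxes split at this stage, including those of $\mathcal P_\ell$, are the nodes of *level* $\ell$.

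For a box $R$, let $\mu_R$ and $\lambda_R$ be the normalized restrictions of $\mu$ and $\lambda$. Their density ratio lies in $[\kappa^{-2},\kappa^2]$. Define

$$a_R(g)\equiv E|g(Y)-g(Y')|,\qquad Y,Y'\text{ independent with law }\mu_R.$$

**Lemma 6** *Let $g:Q\to[0,1]$ be monotone, and let $V=\operatorname{Var}_\mu g+1/r$. Then*

$$\sum_{R\text{ of level }\ell}\mu(R)\operatorname{Var}_{\mu_R}g\le C2^{-\ell}V,\tag{11}$$

$$\sum_{R\text{ of level }\ell}\sqrt{\mu(R)}\,a_R(g)\le C2^{\ell(d/2-1)}\sqrt{HV},\qquad\sum_{R\text{ top}}\sqrt{\mu(R)}\,a_R(g)\le C\sqrt{HV}.\tag{12}$$

*If $g$ is a random monotone function with values in $[0,1]$, then*

$$E\,a_R(g)\le C\,a_R(Eg).\tag{13}$$

**Proof** Replacing $\mu$ by $\lambda$ changes each quantity by at most a constant factor, so we take $\mu=\lambda$.

The middle expression in (6) lies between $a_R(g)$ and $2d\,a_R(g)$, and it is linear on monotone functions. This proves (13).

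For the other claims, subtract the mean from $g$. Each box of $\mathcal P_\ell$ contains $2^d-1$ nodes of level $\ell$, all of comparable volume. It therefore suffices to bound the level sums over $\mathcal P_\ell$.

Let $\phi$ be the restriction of $g$ to a line parallel to an axis, and let $\Delta_I$ be its increment over an interval $I$. If $I\in\mathcal I_0$ is not an end interval, then $\Delta_I$ is at most the difference between the averages of $\phi$ over the two neighbors of $I$. Each neighbor has length at least $|I|/2$. The two end intervals have length at most $1/r$. Consequently,

$$\sum_{I\in\mathcal I_0}|I|\Delta_I^2\le\Psi\equiv8\int_0^1\phi^2+\frac2r.$$

Increments are nonnegative and add under subdivision, so

$$\sum_{I\in\mathcal I_\ell}|I|\Delta_I^2\le2^{-\ell}\Psi,\qquad\sum_{I\in\mathcal I_\ell}\sqrt{|I|}\,\Delta_I\le2^{-\ell/2}\sqrt{2J\Psi}.\tag{14}$$

The integral of $\Psi$ over the other $d-1$ coordinates is at most $8V$.

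The variance of a function of independent variables is at most the sum of its expected one-variable conditional variances (Efron and Stein, 1981). Applying this in each box and using the first part of (14) proves (11).

By (6), $a_R(g)$ is at most the sum, over the $d$ directions, of the average increment across $R$. Fix a direction, and let $R'$ range over the $(2J2^\ell)^{d-1}$ grid boxes in the other coordinates. By (14) and Cauchy–Schwarz, this direction contributes at most

$$2^{-\ell/2}\sqrt{2J}\sum_{R'}\lambda(R')^{-1/2}\int_{R'}\sqrt\Psi\ \le\ 2^{-\ell/2}\sqrt{2J}\,(2J2^\ell)^{(d-1)/2}\sqrt{8V}.$$

This proves the first part of (12).

For the second part, use $a_R(g)\le2\lambda(R)^{-1}\int_R|g|$. The volumes of the top nodes containing a point $x$ form a geometric sequence. Hence, if $R_0(x)\in\mathcal P_0$ contains $x$,

$$\sum_{R\text{ top}}\lambda(R)^{-1/2}1_R(x)\le C\lambda(R_0(x))^{-1/2}.$$

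The right side has $L^2$ norm $C|\mathcal P_0|^{1/2}\le C\sqrt H$. Cauchy–Schwarz completes the proof. ∎

Let $\ell_1=\lceil\log_2(H/\varepsilon^2)\rceil$ and $\mathcal P=\mathcal P_{\ell_1}$, and stop the tree at $\mathcal P$. Then $|\mathcal P|\le(L/\varepsilon)^C$.

Let $\bar G$ be the conditional mean of $G$ given the box of every player. By symmetry, it is a function of the box counts. The conditional Efron–Stein inequality, (11) and (10) give

$$\|G-\bar G\|^2\le C2^{-\ell_1}H/\varepsilon\le C\varepsilon.\tag{15}$$

### B.2 Generating Teams from Independent Variables

For each team, attach an independent uniform variable $U_R$ on $[0,1]$ to every internal node $R$. There are $K\le2|\mathcal P|$ such variables in total. For each team and leaf $R$, also take an independent sequence of independent points with law $\mu_R$.

The root receives $r$ players. A node $R$ that receives $n$ players sends to its first child the $U_R$-quantile of $\mathrm{Bin}(n,p_R)$, and sends the rest to its second child. Here $p_R\in[c,1-c]$ is the $\mu_R$-measure of the first child. A leaf receiving $n$ players outputs the first $n$ points of its sequence.

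The resulting multisets have the law of two independent teams. Let $\Gamma$ be the value of $G$ on them. Then $E[\Gamma\mid U]=\bar G$.

We need one property of this construction. *If a node $R$ is run with $n$ and with $n+1$ players, using the same variables, then the second output is the first output together with one independent point of law $\mu_R$.*

To see this, note that the quantiles of $\mathrm{Bin}(n+1,p)$ and $\mathrm{Bin}(n,p)$ differ by $0$ or $1$. A coupling with this property is determined by its marginals. It is therefore the coupling that adds an independent Bernoulli variable. The property follows by induction from the leaves.

### B.3 Influences of the Variables

We treat the first team; for the second, replace $G$ by $1-G$. Let $g_i$ be $G$ as a function of $X_i$ with the other players fixed, and let $w=Eg_1$. These functions are monotone. By the symmetry argument used for (8), $\operatorname{Var}_\mu w\le1/(4r)$.

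Let $\Gamma^R$ result from resampling $U_R$. For $\tau=2^{-b}$ with $b\ge1$, let $\Gamma^{R,b}$ result from resampling $U_R$ within its dyadic interval of length $\tau^2$. Put

$$\Lambda_1=8\log(K/\varepsilon)\le C\Lambda,\qquad B_R=\sqrt{\Lambda_1r\mu(R)}\;a_R(w).$$

Since $\mu(R)a_R(w)^2\le2\operatorname{Var}_\mu w$, we have $B_R\le\sqrt{\Lambda_1}$.

**Lemma 7** *For every internal node $R$,*

$$\tfrac12E(\Gamma-\Gamma^R)^2\le r\mu(R)\,E\operatorname{Var}_{\mu_R}g_1,\tag{16}$$

$$E|\Gamma-\Gamma^R|\le CB_R+\varepsilon/K,\tag{17}$$

$$E|\Gamma-\Gamma^{R,b}|\le2\tau+C\tau B_R+\varepsilon/K.\tag{18}$$

**Proof** Resampling $U_R$ changes neither the other team nor this team's points outside $R$. The left side of (16) is thus at most the expected variance of $G$ given those points. The remaining points are independent with law $\mu_R$, so the Efron–Stein inequality gives (16).

Now condition on all variables outside this team's subtree at $R$. They determine the number $n$ of players that $R$ receives. If $n=0$, nothing changes, so assume $n\ge1$.

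Suppose that the number sent to the first child is raised from $j$ to $j+1$. By Section B.2, this replaces one independent point of the second child by one of the first. The unchanged points in $R$ consist of $j$ independent points of the first child and $n-1-j$ of the second. Let $\alpha_j$ be the expectation of $a_R(g)$, where $g$ is $G$ as a function of the replaced point. Since $p_R\in[c,1-c]$, the expected absolute change is at most $C\alpha_j$.

Let $N,N'$ be independent $\mathrm{Bin}(n,p_R)$ variables, and put

$$\varphi_j=P(N\le j),\qquad\pi_j=P(\mathrm{Bin}(n-1,p_R)=j).$$

Computing $\operatorname{Cov}(N,1\{N>j\})$ in two ways gives

$$np_R(1-p_R)\pi_j=\varphi_j(1-\varphi_j)\,E[N'-N\mid N\le j<N'].$$

One of the events $\{N\le j\}$ and $\{N'>j\}$ has probability at least $1/2$, and every atom of $N$ is at most $C/\sqrt n$. The conditional expectation is therefore at least $c\sqrt n$. Hence

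$$\varphi_j(1-\varphi_j)\le C\sqrt n\,\pi_j.$$

Resampling $U_R$ crosses the step between $j$ and $j+1$ with probability $2\varphi_j(1-\varphi_j)$. This event is independent of the variables below $R$. By the triangle inequality, the conditional expectation of $|\Gamma-\Gamma^R|$ is at most

$$C\sqrt n\sum_j\pi_j\alpha_j=\frac C{\sqrt n}\,E\Big[\sum_{i\le r:\,X_i\in R}a_R(g_i)\ \Big|\ \text{outside variables}\Big].\tag{19}$$

By (13), the sum inside the brackets has unconditional mean

$$r\mu(R)\,E\,a_R(g_1)\le Cr\mu(R)\,a_R(w).$$

The event $1\le n<r\mu(R)/\Lambda_1$ is possible only if $r\mu(R)>\Lambda_1$. By the Chernoff bound, its probability is at most $e^{-\Lambda_1/8}=\varepsilon/K$. On this event we bound the change by one. Otherwise we use $n^{-1/2}\le(\Lambda_1/(r\mu(R)))^{1/2}$ in (19). This proves (17).

For (18), first discard the event $U_R\notin[\tau,1-\tau]$, which has probability $2\tau$. Only steps with $\varphi_j\in[\tau,1-\tau]$ can then be crossed. Each is crossed with probability at most $\tau^2\le2\tau\varphi_j(1-\varphi_j)$. The preceding argument therefore applies with an extra factor $\tau$ in (19). ∎

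Let $\ell_0=\lceil d^{-1}\log_2(H/\varepsilon^2)\rceil$. For top nodes and levels below $\ell_0$, use $|\Gamma-\Gamma^R|\le1$, (17), and (12) applied to $w$. For the other levels, use (16), (11) and (10). Summing over both teams gives

$$\sum_R\tfrac12E(\Gamma-\Gamma^R)^2\le C\sqrt{\Lambda H}\Big(1+\sum_{\ell<\ell_0}2^{\ell(d/2-1)}\Big)+\varepsilon+C2^{-\ell_0}\frac H\varepsilon\le C\varepsilon\Phi\Lambda^{3/2}.\tag{20}$$

The last step uses $\ell_0\le C\Lambda$ and $\sqrt H\,(H/\varepsilon^2)^{1/2-1/d}=\varepsilon\Phi$.

By (18), we can also choose $b\le C\Lambda$ such that

$$\sum_R\tfrac12E(\Gamma-\Gamma^{R,b})^2\le\varepsilon.\tag{21}$$

By Jensen's inequality, (20) and (21) also hold for $\bar G$ as a function of $U$.

### B.4 Constructing the Finite Set

Expand $\bar G=\sum_\alpha\theta_\alpha\chi_\alpha(U)$ in the product Walsh basis of $L^2([0,1]^K)$. In each coordinate, index $0$ gives the constant function. The indices below $4^b$ span the functions that are constant on dyadic intervals of length $4^{-b}$.

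For $\bar G$, the term indexed by $R$ in (20) equals $\sum_{\alpha_R\ne0}\theta_\alpha^2$. The corresponding term in (21) equals $\sum_{\alpha_R\ge4^b}\theta_\alpha^2$.

Let $\mathcal A$ consist of the indices with all entries below $4^b$ and at most $s=\lceil\Phi\Lambda^{3/2}\rceil$ nonzero entries. Then

$$\sum_{\alpha\notin\mathcal A}\theta_\alpha^2\le C\varepsilon,\qquad|\mathcal A|\le(1+K4^b)^s\le\exp(C\Phi\Lambda^{5/2}).$$

Let $\psi_\alpha$ be the conditional mean of $\chi_\alpha(U)$ given the box counts. Conditional expectation is a contraction and fixes $\bar G$, so

$$\Big\|\bar G-\sum_{\alpha\in\mathcal A}\theta_\alpha\psi_\alpha\Big\|^2\le C\varepsilon.$$

The coefficient vector lies in the unit ball, which has a $\sqrt\varepsilon$-net of size at most $(3/\sqrt\varepsilon)^{|\mathcal A|}$. Form the combination of the $\psi_\alpha$ for each point of this net, and truncate it to $[0,1]$. The map from coefficients to combinations is a contraction. By (10) and (15), the resulting set approximates every $F\in\mathcal F$ with squared error $C\varepsilon$. It depends on $\mu$ only through the box probabilities.

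Finally, classify the admissible distributions by rounding their box probabilities down to multiples of $\varepsilon/(r|\mathcal P|)$. There are at most $(1+r|\mathcal P|/\varepsilon)^{|\mathcal P|}$ classes. Choose one representative of each, and let $\mathcal G$ be the union of their sets. It has the claimed size.

Given $\mu$, let $\mu'$ have the box probabilities of its representative and the same conditional laws within boxes as $\mu$. Then $\mu'$ satisfies (3) with $\kappa^3$ in place of $\kappa$, so $\mathcal G$ approximates every $F$ under $\mu'$. The total variation distance between $\mu^{2r}$ and $(\mu')^{2r}$ is at most $\varepsilon$. The squared error under $\mu$ is therefore at most $C\varepsilon$ as well.

## Appendix C. Proof of Theorem 4(a)

We construct a random $F\in\mathcal F$ and bound the average risk from below.

Let $J_0=\lfloor(\log_2r)/(2d)\rfloor$ and $S=J_0^d$, so that $cH\le S\le H$. For $b\in\{1,\dots,J_0\}^d$, write $|b|=\sum_ab_a$ and define the corner box

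$$Q_b=\{x\in Q:\ 1-x_a<2^{-b_a}\text{ for all }a\}.$$

Its volume $2^{-|b|}$ lies in $[r^{-1/2},1/4]$. Moreover,

$$\int\Big(\sum_b2^{|b|/2}1_{Q_b}\Big)^2d\lambda=\sum_{b,b'}2^{-|b-b'|_1/2}\le CS.\tag{22}$$

### C.1 The Outer Layer

For $w\in\mathbb R^S$, let $\bar w$ be the average of its coordinates. Given $\xi\in\mathbb R$, let $\Pi$ be a Poisson process on $\mathbb R^S$ with intensity $S^{-S}e^{\bar u-\xi}\,du$. Define the monotone function

$$\Omega(w)=1\{\Pi\text{ has a point }u\le w\}.$$

**Lemma 8** *For each $D\ge1$ there is $c_D>0$ such that, if $|\bar w-\xi|\le D$ and $1/D\le|w-w'|_1/S\le D$, then $P(\Omega(w)\ne\Omega(w'))\ge c_D$.*

**Proof** The orthant below $w$ has intensity $e^{\bar w-\xi}$. Since $|\bar w'-\xi|\le2D$, the union of the two orthants has intensity at most $2e^{2D}$. Their intersection has intensity

$$\exp\Big(\frac{\bar w+\bar w'}2-\xi-\frac{|w-w'|_1}{2S}\Big).$$

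Their symmetric difference thus has intensity at least $2e^{-2D}(1-e^{-1/(2D)})$. With probability at least $c_D$, the union contains exactly one point and that point lies in the symmetric difference. ∎

### C.2 The Inner Layer

For a large constant $C_1$ to be fixed later, define $n$, $\eta$ and $N$ by

$$n+1=\lfloor J_0(C_1\varepsilon)^{-2/d}\rfloor,\qquad\eta=\sqrt{S/(n+1)^d},\qquad N=\binom{n+d-1}{d-1}.$$

If $\varepsilon_0\le1/C_1$, then $C_1\varepsilon\le\eta\le1$ and $N\ge c\Phi$. Since $\varepsilon\ge r^{-1/5}$, we also have $N\le(n+1)^d\le Hr^{2/5}$.

At scale $b$, give $x\in Q$ the index $j\in\mathbb Z_{\ge0}^d$ with

$$j_a=\lfloor(n+1)2^{b_a}(1-x_a)\rfloor.$$

Let $\omega_b(x)$ be $1$, $1/2$ or $0$ according as $\sum_aj_a$ is less than, equal to, or greater than $n$. Then $\omega_b$ is monotone and $\omega_b\le1_{Q_b}$.

The indices with sum $n$ define $N$ cells, each of volume $\nu_b=2^{-|b|}(n+1)^{-d}$. Points in different cells are incomparable. For a team $A$, let $y_b(A)\in\mathbb Z^N$ list the numbers of its members in these cells.

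Put $\sigma_b=\sqrt{r\nu_b}/\beta$, where $\beta$ is a large absolute constant. Since $r\nu_b\ge r^{1/10}/H$, we have $\sigma_b\ge1$ for $r\ge r_0$. Let $\pi_b$ be the distribution on $\mathbb Z^N$ with

$$\pi_b(u)\propto\exp\big(-|u|_1/(2\sigma_b)\big).$$

Take independent variables $\gamma_{b,\zeta}$, for $\zeta\in\mathbb Z^N$, with $P(\gamma_{b,\zeta}\le x)=\exp(-e^{-x})$. Define

$$M_b(y)=\max_\zeta\{\gamma_{b,\zeta}+\log\pi_b(\zeta-y)\},\qquad W_b(A)=\frac1{\sigma_b}\sum_{s\in A}\omega_b(z_s)+M_b(y_b(A)).$$

The variables $e^{-\gamma_{b,\zeta}}/\pi_b(\zeta-y)$ are independent exponentials whose rates sum to one. Hence $M_b(y)$ has the same law as $\gamma_{b,\zeta}$. Almost surely the maximizer is unique for every $y$, and for fixed $y$ its displacement from $y$ has law $\pi_b$.

Each $W_b$ is nondecreasing in the members' skills. Indeed, suppose one member improves. If its value of $\omega_b$ is unchanged, then $y_b$ is unchanged, because the cells are incomparable. Otherwise the first term of $W_b$ increases by at least $1/(2\sigma_b)$. The vector $y_b$ then moves by at most one in $\ell_1$, so $M_b$ decreases by at most $1/(2\sigma_b)$.

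We define $F$ by (1) with $T(A)=\Omega(W(A))$, where $\Pi$ is independent of everything else and $\xi$ is chosen below. Then $F\in\mathcal F$. Since $T\in\{0,1\}$,

$$f(A,B)=\tfrac12+c_*\big(T(A)-T(B)\big),\qquad c_*=\frac e{1+e}-\frac12.\tag{23}$$

### C.3 Probability Estimates

Let $(A,B)$ be the test comparison, and define

$$\mathcal B_b=\{\zeta:\ |\zeta-y_b(A)|_1\le8\sigma_bN\}.$$

We use the identity $\sum_{i\in\mathbb Z}e^{-|i|/s}=\coth(1/(2s))$. It gives $E_{\pi_b}\exp(|u|_1/(4\sigma_b))\le2^N$. Thus, for each fixed $y$,

$$P\big(\text{the maximizer for }y\text{ is at }\ell_1\text{ distance more than }8\sigma_bN\text{ from }y\big)\le e^{-N}.\tag{24}$$

Next, let $y$ be the cell counts of $r'\ge r/4$ independent uniform points. Represent the multinomial law by independent Poisson variables conditioned on their sum. The complement of the cells has volume at least $3/4$, so every atom of $y$ is at most $C(C/\sqrt{r\nu_b})^N$.

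An $\ell_1$ ball with an integer center and radius $16\sigma_bN$ contains at most $e^{16N}\coth(1/(2\sigma_b))^N\le(C\sigma_b)^N$ integer points. We may therefore fix $\beta$ so that

$$P(|y-y'|_1\le16\sigma_bN)\le e^{-2N}\quad\text{for all }y'\in\mathbb Z^N.\tag{25}$$

Let $\tilde A$ be another random team from the same individuals, chosen independently of $A$. The hypergeometric variable $|A\cap\tilde A|$ has mean at most $r/2$. Except with probability $e^{-r/8}\le e^{-2N}$, at least $r/4$ members of $A$ are outside $\tilde A$. Applying (25) to their skills gives

$$P\big(|y_b(A)-y_b(\tilde A)|_1\le16\sigma_bN\big)\le2e^{-2N}.$$

Given all skills $z$, the teams $A$ and $\tilde A$ are independent. For each $\zeta$, the conditional probability of the last event is thus at least $P(\zeta\in\mathcal B_b\mid z)^2$. Hence

$$E\sup_\zeta P(\zeta\in\mathcal B_b\mid z)\le2e^{-N}.\tag{26}$$

Now consider

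$$Z=\frac1S\sum_b\frac1{\sigma_b}\sum_{s\in A}\omega_b(z_s).$$

By (22), $\operatorname{Var}Z\le C/\eta^2$. Chebyshev's inequality and the pigeonhole principle give a number $\xi$ with $P(|Z-\xi|\le1)\ge c\eta$. We use this $\xi$ for $\Pi$.

Let $\gamma''$ be an independent copy of $\gamma$, with corresponding functions $M''$, $W''$ and $T''$. Given $A$ and $z$, the values $M_b$ and $M''_b$ at $y_b(A)$ are $2S$ independent extreme value variables. We have $EM_b=0.577\ldots$ and $E|M_b-M_b''|=2\log2$. Since $S$ is large, with conditional probability at least $1/2$,

$$|\bar M|\le1\qquad\text{and}\qquad1\le|M-M''|_1/S\le2.$$

Lemma 8 with $D=2$ then gives

$$P\big(T(A)\ne T''(A)\big)\ge c_1\eta,\tag{27}$$

where $c_1$ does not depend on $C_1$.

### C.4 Two Indistinguishable Models

Define $\gamma'_{b,\zeta}=\gamma''_{b,\zeta}$ for $\zeta\in\mathcal B_b$, and $\gamma'_{b,\zeta}=\gamma_{b,\zeta}$ otherwise. Given $(z,A,B,\Pi)$, the array $\gamma'$ has the same product law as $\gamma$. It is therefore independent of $(z,A,B,\Pi)$.

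Run the procedure under both $\gamma$ and $\gamma'$. Use the same internal randomness, and the same uniform variables to generate outcomes. We exclude three events.

1. In either run, a team in one of the $m$ comparisons has its maximizer in $\mathcal B_b$ for some $b$. Given $z$, each run separately is independent of $A$. By (26), this event has probability at most $8mSe^{-N}$.
2. Under $\gamma$ or $\gamma'$, team $B$ has its maximizer in $\mathcal B_b$ for some $b$. The skills of $A$ and $B$ are independent. By (24) and (25), this event has probability at most $4Se^{-N}$.
3. Under $\gamma'$ or $\gamma''$, team $A$ has its maximizer outside $\mathcal B_b$ for some $b$. By (24), this event has probability at most $2Se^{-N}$.

Outside the first event, the two runs coincide by induction. At each common comparison, both maxima are attained where $\gamma$ and $\gamma'$ agree, so they are equal. The runs therefore return the same estimate. Outside the second event, $T'(B)=T(B)$. Outside the third, $T'(A)=T''(A)$.

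By (23) and (27), with probability at least $c_1\eta-8(m+1)Se^{-N}$ the estimates coincide while the true values at $(A,B)$ differ by $c_*$. The two squared errors then sum to at least $c_*^2/2$. Both have the same expectation, so the average risk is at least

$$\frac{c_*^2}4\Big(c_1C_1\varepsilon-8(m+1)Se^{-N}\Big).$$

Choose $C_1\ge8/(c_*^2c_1)$. Risk at most $\varepsilon$ then requires $m+1\ge c\varepsilon e^N/S$. Since $N\ge c\Phi$ and $\Phi\ge L/\varepsilon$, this gives $m\ge e^{c\Phi}$ for $r\ge r_0$.

## Appendix D. Proof of Theorem 1(b)

We use the boxes $Q_b$ and the outer layer of Appendix C. Let $t=c_2/q$, where $c_2\le1$ is a small constant. For a team $A$ of $r$ independent uniform points, set

$$W_b(A)=(rt2^{-|b|})^{-1/2}\,\#\{\text{members of }A\text{ in }Q_b\}.$$

Obtain $A'$ by resampling each member with probability $1-e^{-t}$. Write $W=W(A)$ and $W'=W(A')$.

Each $W_b-W'_b$ is a sum of $r$ independent symmetric variables with values $0$ and $\pm(rt2^{-|b|})^{-1/2}$. Since $rt2^{-|b|}\ge c_2r^{1/6}\ge1$, its variance is between $c$ and $C$, and its fourth moment is at most $C$. Thus $|W-W'|_1/S$ has mean at least $c$ and second moment at most $C$. Also, (22) gives $\operatorname{Var}\bar W\le C/(tS)$.

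By the Paley–Zygmund and Chebyshev inequalities, with probability at least $c$,

$$c\le|W-W'|_1/S\le C\qquad\text{and}\qquad|\bar W-E\bar W|\le C/\sqrt{tS}.$$

Since $tS\le1$, there is $\xi$ for which these inequalities and $|\bar W-\xi|\le1$ hold together with probability at least $c\sqrt{tS}$. By Lemma 8, some realization of $\Pi$ gives a function $T=\Omega\circ W$ with

$$P\big(T(A)\ne T(A')\big)\ge c\sqrt{tH}.$$

For the function $F$ defined by (23),

$$\sum_j(1-e^{-jt})\|F_j\|^2=c_*^2\,P\big(T(A)\ne T(A')\big)\ge c\sqrt{tH}.$$

By Theorem 1(a), the left side is at most

$$e_q(F)+t\sum_{i=0}^{q-1}e_i(F)\le e_q(F)+Ct\sqrt{Hq}.$$

Hence $e_q(F)\ge(c\sqrt{c_2}-Cc_2)\sqrt{H/q}$. Here $c$ and $C$ do not depend on $c_2$, so a small enough $c_2$ completes the proof.

## Appendix E. Proof of Theorem 4(b)

Let $\theta_s$ indicate that the first skill of individual $s$ exceeds $1/2$. These indicators are independent fair bits. Use (1) and (2) with $v_s=\delta\theta_s$, where $\delta^2r=C_3\varepsilon\le1$.

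Encode a comparison by $x\in\{1,0,-1\}^k$, with $1$ on $I^+$ and $-1$ on $I^-$, and put $p=r/k$. For a function $\phi$ of the comparison, let $u_s(\phi)=E_x[\phi(x)x_s]$. The vector $x$ has mean zero, and its covariance matrix has largest eigenvalue $2pk/(k-1)\le4p$. Therefore

$$\sum_su_s(\phi)^2\le4p\,E_x\phi(x)^2.\tag{28}$$

Fix all bits except $\theta_s$. Given $x_s=\pm1$, the sum $\sum_{j\ne s}\theta_jx_j$ is a difference of two hypergeometric variables. Their variances are at most $r$, and their means differ by at most one. Hence $|\delta\sum_{j\ne s}\theta_jx_j|\le C$ with conditional probability at least $1/2$.

Changing $\theta_s$ from $0$ to $1$ never decreases $f(x)x_s$, and on this event it increases $f(x)x_s$ by at least $c\delta$. It therefore increases $u_s(f)$ by at least $c\delta p$.

Two Bernoulli laws whose log-odds differ by $\delta$ have Kullback–Leibler divergence at most $\delta^2/8$. The divergence between the two data distributions is thus at most $mp\delta^2/4$. If $m\le k/(C_3\varepsilon)$, Pinsker's inequality bounds their total variation distance by $1/2$. The two-point bound then gives

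$$E\,u_s(\hat f-f)^2\ge c\delta^2p^2\quad\text{for every }s.$$

By (28), the risk is at least $ckp\delta^2=cC_3\varepsilon$, where $c$ does not depend on $C_3$. This exceeds $\varepsilon$ when $C_3$ is large enough and $\varepsilon_0\le1/C_3$.
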